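# A Short Convergence Proof for a Subgradient Algorithm for Minimax and Minisum Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chatelon, Hearn and Lowe gave a descent algorithm, with exact line search and fixed tolerances $\varepsilon,\eta>0$, for minimizing $F=\max_i\sum_j f_{ij}$ on $R^n$. Each $f_{ij}$ is a finite convex function which, on any bounded set, has only finitely many different subgradient sets at its points of nondifferentiability. Their main theorem states that every limit point of the iterates is stationary, in the sense of the algorithm's stopping test.

We give a short direct proof of this theorem and of the accompanying error bound. The argument works with directional derivatives instead of approximate inclusions between sets. It uses the finiteness assumption only to show that the points of nondifferentiability of each $f_{ij}$ form a closed set, so the theorem also holds under that weaker hypothesis.

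## 1. Introduction

This paper concerns the problem

$$\text{(P)}\qquad \min_{x\in R^n}F(x),\qquad F(x)=\max\{f_i(x);\ i=1,\dots,m\},\qquad f_i=\sum_{j=1}^{\ell}f_{ij},$$

where the $f_{ij}$ are finite convex functions. Minimax and minisum location problems and linear approximation problems have this form.

Steepest descent can stall at a nonoptimal point of (P), and there are two classical remedies. One builds up a bundle of subgradients, as in Lemaréchal [10] and Wolfe [14]. The other computes the direction from a prescribed enlargement of the subgradient set. For this purpose Dem'yanov and Malozemov [7] use nearly binding functions, Bertsekas and Mitter [2] use $\varepsilon$-subgradients, and Goldstein [8] uses all generalized gradients in a ball. Li and Cui [11] give a recent general framework, whose conditions concern the limit as the enlargement shrinks to zero.

The algorithm of Chatelon, Hearn and Lowe [3, 4], extended to constrained problems in [5], is of the second kind and keeps its tolerances fixed. It uses the nearly binding functions, together with the subgradients of their summands at the iterate and at nearby points of nondifferentiability. Under Assumption A.1 below, every limit point of its iterates is stationary [3, Theorem 5.8]. The proof in [3] is by contradiction. It rests on six lemmas and an auxiliary theorem, which compare the enlarged sets at the iterates with those at the limit point. We know of no shorter proof, although our comparison is with the text of [3] and not with the later versions [4, 5].

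Two observations shorten the argument. First, the support function of the enlarged set is a maximum of sums of directional derivatives, so no set need be approximated. Second, Assumption A.1 makes the sets of nondifferentiability closed, and none of its other consequences is needed. Convergence then follows from one semicontinuity lemma and one chain of inequalities.

Several ingredients are borrowed. The passage to the limit in the line search is due to Cullum, Donath and Wolfe [6]. The distinction between summands that are and are not differentiable at the limit point comes from [3, Lemma 5.7], and the extraction of a constant subgradient set from [3, Lemma 5.2]. Our Lemma 5.1 follows the usual proof of the upper half of Berge's maximum theorem [1], and upper semicontinuous optimality functions are a standard tool (see Polak [12]). The error bound is obtained by transporting subgradients, as in [9, Chapter XI]. All these steps are proved here. We quote only elementary facts about a single convex function.

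Section 2 gives the definitions and the two observations. Section 3 interprets the stopping test, Section 4 states the algorithm, and Section 5 proves convergence. Section 6 treats the relative tolerance used in the implementation of [3], and the weaker hypothesis.

We write $(s,g)$ for the inner product, $N(x,\eta)$ for the closed Euclidean ball of radius $\eta$ about $x$, and $B=N(0,1)$. The subgradient set of $f$ at $x$ is $\partial f(x)$, and $\partial f(G)=\cup\{\partial f(y);\ y\in G\}$. The directional derivative is $f'(x,g)$, the convex hull is Conv, and $F^*=\inf F$.

## 2. Definitions and Notations

Let $f$ be finite and convex on $R^n$. We use the following facts [13, Theorems 10.1, 23.1, 23.4, 24.7 and 25.1]. The function $f$ is continuous. Its subgradient sets are nonempty and compact, and they are uniformly bounded on bounded sets. It is differentiable at $y$ exactly when $\partial f(y)$ is a single point. Finally,

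$$f'(y,g)=\inf_{t>0}\frac{f(y+tg)-f(y)}{t}=\max\{(s,g);\ s\in\partial f(y)\}.\tag{2.1}$$

The first expression is an infimum of continuous functions of $(y,g)$. Hence

$$f'\ \text{is upper semicontinuous in }(y,g).\tag{2.2}$$

The second expression shows that $f'(y,\cdot)$ is continuous and that

$$f'(y,g)\ge -f'(y,-g),\quad\text{with equality if }f\text{ is differentiable at }y.\tag{2.3}$$

The definitions and the assumption below are those of [3].

**Definition 2.1.** A finite convex function is *LFS* (locally finitely subdifferentiable) if its points of nondifferentiability in any closed ball give rise to only finitely many different subgradient sets.

**Assumption A.1.** Every $f_{ij}$ is LFS.

Let $D_{ij}$ be the set of points at which $f_{ij}$ is not differentiable.

**Property 2.1.** *Each $D_{ij}$ is closed.*

*Proof.* Let $y_k\in D_{ij}$ and $y_k\to y$. By A.1 we may pass to a subsequence on which $\partial f_{ij}(y_k)$ is a fixed set $C$. This set has more than one point. For $s\in C$ and any $z$, letting $k\to\infty$ in $f_{ij}(z)\ge f_{ij}(y_k)+(s,z-y_k)$ shows that $s\in\partial f_{ij}(y)$. Thus $C\subseteq\partial f_{ij}(y)$, and so $y\in D_{ij}$. ∎

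The tolerances $\varepsilon>0$ and $\eta>0$ are fixed throughout, and we omit them from the notation.

**Definition 2.2.** For $x\in R^n$, let

$$R(x)=\{i;\ f_i(x)\ge F(x)-\varepsilon\},\qquad G_{ij}(x)=\{x\}\cup\big(D_{ij}\cap N(x,\eta)\big),$$

$$S(x)=\operatorname{Conv}\Big(\bigcup_{i\in R(x)}\ \sum_{j=1}^{\ell}\partial f_{ij}(G_{ij}(x))\Big).$$

**Definition 2.3.** Let

$$h(x,g)=\max\{(d,g);\ d\in S(x)\},\qquad \psi(x)=\min\{h(x,g);\ g\in B\}.$$

The point $x$ is *stationary* if $\psi(x)=0$.

**Property 2.2.** *The extrema in Definition 2.3 are attained, and*

$$h(x,g)=\max_{i\in R(x)}\ \sum_{j=1}^{\ell}\ \max_{y\in G_{ij}(x)}f_{ij}'(y,g).\tag{2.4}$$

*Proof.* The set $G_{ij}(x)$ is compact by Property 2.1, so the inner maximum is attained by (2.2). By (2.1), it is the maximum of $(\cdot,g)$ over $\partial f_{ij}(G_{ij}(x))$. The maximum of a linear function over a sum of sets is the sum of the maxima, over a finite union it is the largest of them, and taking a convex hull does not change it. This gives (2.4). Since $h(x,\cdot)$ is finite and convex, it attains its minimum on $B$. ∎

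Because $h(x,\cdot)$ is positively homogeneous and $h(x,0)=0$, we always have $\psi(x)\le0$, and

$$x\text{ is stationary if and only if }h(x,u)\ge0\text{ for all }u.\tag{2.5}$$

**Example 1.** Let $n=m=\ell=1$ and $F(x)=|x|$. If $|x|\le\eta$, then $h(x,g)=|g|$ and $\psi(x)=0$. Otherwise $h(x,g)=g\operatorname{sign}x$ and $\psi(x)=-1$. Thus $h$ and $\psi$ need not be continuous in $x$.

## 3. The Two Cases $\psi(x)=0$ and $\psi(x)<0$

The results of this section are Theorems 3.3 and 3.4 of [3]. They explain the stopping test, but the proof of Theorem 5.2 does not depend on them.

**Theorem 3.1.** *Let $X$ be compact, and let $M$ bound the norms of the subgradients of all the $f_{ij}$ on $X+\eta B$. Every stationary point $x\in X$ satisfies*

$$F(x)-\varepsilon-2\ell\eta M\le F^*\le F(x).\tag{3.1}$$

*Proof.* Fix $z\in R^n$. By (2.4), (2.1) and (2.5), there are $i\in R(x)$, $y_j\in G_{ij}(x)$ and $s_j\in\partial f_{ij}(y_j)$ with $\sum_j(s_j,z-x)=h(x,z-x)\ge0$. The subgradient inequalities at $y_j$ and at $x$ give

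$$f_{ij}(z)\ge f_{ij}(y_j)+(s_j,z-x)-\eta M\ge f_{ij}(x)+(s_j,z-x)-2\eta M.$$

Summing over $j$, we get $F(z)\ge f_i(z)\ge f_i(x)-2\ell\eta M\ge F(x)-\varepsilon-2\ell\eta M$. Now take the infimum over $z$. ∎

**Theorem 3.2.** *If $h(x,g)=\psi(x)<0$, then $F(x+tg)<F(x)$ for all small $t>0$.*

*Proof.* If $f_i(x)=F(x)$, then (2.4) gives $f_i'(x,g)=\sum_jf_{ij}'(x,g)\le h(x,g)<0$. Every other $f_i$ stays below $F(x)$ near $x$, by continuity. ∎

## 4. Description of the Algorithm

The algorithm of [3] starts from a point $x_0$ whose level set $X=\{x;\ F(x)\le F(x_0)\}$ is bounded. For $k=0,1,\dots$ it performs two steps.

**Step 1.** Compute $\psi(x_k)$. If it is zero, stop.

**Step 2.** Take any $g_k\in B$ with $h(x_k,g_k)=\psi(x_k)$, and any $t_k$ that minimizes $F(x_k+tg_k)$ over $t\ge0$. Put $x_{k+1}=x_k+t_kg_k$.

Since $X$ is compact, $t_k$ exists. The values $F(x_k)$ do not increase, so the iterates remain in $X$. If the algorithm stops, its last iterate is stationary.

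## 5. Proof of Convergence

**Lemma 5.1.** *For each $u\in R^n$, the function $h(\cdot,u)$ is upper semicontinuous.*

*Proof.* Let $z_k\to z$ and $h(z_k,u)\ge c$ for all $k$. We must show that $h(z,u)\ge c$. By (2.4),

$$h(z_k,u)=\sum_j f_{ij}'(y_{jk},u)\quad\text{for some } i\in R(z_k)\text{ and } y_{jk}\in G_{ij}(z_k).$$

Passing to a subsequence, we may assume that $i$ is fixed and that each bounded sequence $\{y_{jk}\}$ has a limit $y_j$. By continuity, $i\in R(z)$.

If $y_{jk}=z_k$ infinitely often, then $y_j=z$. Otherwise $y_j\in D_{ij}\cap N(z,\eta)$, since $D_{ij}$ is closed. In both cases $y_j\in G_{ij}(z)$. Now (2.4) and (2.2) give $h(z,u)\ge\sum_jf_{ij}'(y_j,u)\ge c$. ∎

We can now prove Theorem 5.8 of [3].

**Theorem 5.2.** *Let the $f_{ij}$ be finite, convex and LFS, and let $\varepsilon,\eta>0$. Every limit point $x_*$ of an infinite sequence generated by the algorithm is stationary.*

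*Proof.* Choose a subsequence along which $x_k\to x_*$ and $g_k\to g$. All limits in $k$ are taken along it.

The whole sequence $F(x_k)$ is nonincreasing, so it is bounded below by $F(x_*)$. For $t\ge0$ the line search therefore gives $F(x_k+tg_k)\ge F(x_{k+1})\ge F(x_*)$, and in the limit $F(x_*+tg)\ge F(x_*)$. Hence some one index $i$ satisfies $f_i(x_*+tg)\ge F(x_*)$ for arbitrarily small $t>0$. It follows that

$$f_i(x_*)=F(x_*)\qquad\text{and}\qquad\sum_jf_{ij}'(x_*,g)=f_i'(x_*,g)\ge0.\tag{5.1}$$

For each $j$, put $y_{jk}=x_*$ if $x_*\in D_{ij}$, and $y_{jk}=x_k$ otherwise. Then

$$\liminf_k f_{ij}'(y_{jk},g_k)\ge f_{ij}'(x_*,g).\tag{5.2}$$

In the first case, this follows from the continuity of $f_{ij}'(x_*,\cdot)$. In the second case, (2.3) and (2.2) give

$$\liminf_k f_{ij}'(x_k,g_k)\ge-\limsup_k f_{ij}'(x_k,-g_k)\ge-f_{ij}'(x_*,-g)=f_{ij}'(x_*,g).$$

Since $\varepsilon>0$ and $\eta>0$, we have $i\in R(x_k)$ and $y_{jk}\in G_{ij}(x_k)$ for all large $k$ in the subsequence. Let $u\in B$. Using in turn Lemma 5.1, the choice of $g_k$, (2.4), (5.2) and (5.1), we obtain

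$$h(x_*,u)\ \ge\ \limsup_k h(x_k,u)\ \ge\ \limsup_k h(x_k,g_k)\ \ge\ \limsup_k\sum_jf_{ij}'(y_{jk},g_k)\ \ge\ \sum_jf_{ij}'(x_*,g)\ \ge\ 0.$$

As $u\in B$ was arbitrary, $\psi(x_*)=0$. ∎

**Corollary 5.3.** *Under the same assumptions, let $M$ be as in Theorem 3.1 for the bounded level set $X$. The last value of $F(x_k)$, or its limit if the algorithm does not stop, is at most $F^*+\varepsilon+2\ell\eta M$.*

*Proof.* This value is $F(x)$, where $x\in X$ is the last iterate or a limit point. In either case $x$ is stationary, and Theorem 3.1 applies. ∎

## 6. The Implemented Algorithm and a Weaker Assumption

The implementation in [3, Section 6] assumes $F^*>0$ and replaces $\varepsilon$ by $\varepsilon F(x)$ in the definition of $R(x)$. Two further lemmas are needed there. The proofs above cover this variant as they stand, and they require less than A.1.

**Theorem 6.1.** *Let the $f_{ij}$ be finite and convex, and assume, in place of A.1, that every $D_{ij}$ is closed. Let $\eta>0$, let $e$ be a continuous positive function on $R^n$, and redefine*

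$$R(x)=\{i;\ f_i(x)\ge F(x)-e(x)\}.$$

*Then every limit point of an infinite sequence generated by the algorithm is stationary. Moreover, Theorem 3.2 holds, and Theorem 3.1 holds with $e(x)$ in place of $\varepsilon$.*

*Proof.* Assumption A.1 was used only to prove Property 2.1, which is now a hypothesis. Property 2.2, Theorem 3.2, Lemma 5.1 and Theorem 5.2 use just two features of $R$:

(a) If $z_k\to z$ and $i\in R(z_k)$ for all $k$, then $i\in R(z)$.

(b) If $f_i(z)=F(z)$, then $i\in R(x)$ for all $x$ in a neighborhood of $z$.

Both hold because $f_i-F+e$ is continuous and $e>0$. In Theorem 3.1, the last inequality of the proof now uses $f_i(x)\ge F(x)-e(x)$. ∎

When $F^*>0$, the choice $e=\varepsilon F$ gives convergence of the implemented algorithm. It also gives the bound $(1-\varepsilon)F(x)-2\ell\eta M\le F^*$ at stationary points $x\in X$, which is (6.1) of [3].

**Example 2.** The function $\xi_1^2+\xi_2^2+|\xi_1|+|\xi_2|$ of $(\xi_1,\xi_2)\in R^2$ is not LFS, and in [3] it has to be split into summands that are. Its points of nondifferentiability form the two coordinate axes, a closed set. Theorem 6.1 therefore applies to it as a single summand.
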